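# Two-Dimensional Tomography from the Second Moment of Projections: Generic Piecewise Constant Images with Smooth Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

In tomography with unknown random directions, principal component analysis (PCA) is used to denoise the projections before their directions are estimated. We ask how much the second moment of the projections, on which PCA is based, already says about the image. For arbitrary images it leaves an infinite-dimensional ambiguity. We consider piecewise constant images whose edges are finitely many smooth closed curves, with directions drawn from an unknown smooth positive density. We prove that for a nonnegative image with generic edges, the second moment determines both the image and the density up to a common rotation or reflection. Uniqueness holds among all nonnegative images of this type, generic or not, and the uniform density is allowed. If negative values are permitted, uniqueness can fail, and we find all other solutions in the class: they are certain finite combinations of rotated and reflected copies of the image. With a continuous detector and white noise of variance $\sigma^2$, it follows that $n\gg1+\sigma^4$ projections suffice to estimate a generic nonnegative image within a compact class, and the exponent cannot be lowered in general. The proof combines stationary phase to all orders with differential algebra.

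## 1. Introduction

Let $f$ be a compactly supported function on $\mathbb R^2$. Its parallel beam projections are

$$R_\theta f(s)=\int_{\mathbb R} f(s\theta+r\theta^\perp)\,dr,\qquad \theta\in S^1,$$

where $\theta^\perp$ is $\theta$ turned counterclockwise by a right angle. Suppose that $\theta$ is unobserved and has density $q$. The second moment of the projections is

$$M[f,q](s,t)=\int_{S^1}R_\theta f(s)\,R_\theta f(t)\,q(\theta)\,d\theta. \tag{1.1}$$

The group $O(2)$ acts by $Qf=f\circ Q^{-1}$ and $Qq=q\circ Q^{-1}$, and $M[Qf,Qq]=M[f,q]$.

Basu and Bresler [4] and Lamberg and Ylinen [17] proved that individual noiseless projections determine a sufficiently asymmetric object. For noisy data, Coifman et al. [9] ordered the projections with a graph Laplacian. Singer and Wu [22] made that method much more tolerant of noise by first filtering the projections with their mean and covariance, which together determine $M$. They also noted two obstacles. Ordering needs at least two odd principal components. Moreover, a warp of the circle of directions produces another function, not necessarily of compact support, with the same set of projections, so that an ordering does not reveal $q$.

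Their main test image is piecewise constant, which suggests a question. *For such an image, do the statistics computed in the PCA step already determine $f$, and perhaps $q$ as well?* For general images they do not. If $q$ is uniform, each angular harmonic of $f$ can be rotated by its own angle without changing $M$. This is the planar form of the ambiguity found by Kam [15].

We call $f$ a **cartoon** if it is a finite, nonempty sum

$$f=\sum_m c_m\mathbf 1_{\Omega_m},\qquad c_m\neq0,$$

where $\Omega_m$ is the interior of a $C^\infty$ simple closed curve $\Gamma_m$ and no two of the curves share an arc. The curves may be nonconvex, nested or crossing. A **viewing density** is a positive $C^\infty$ probability density on $S^1$.

Let $\Gamma$ be the disjoint union of the $\Gamma_m$, and let $\kappa^{(j)}$ be the $j$th arclength derivative of the curvature. Our genericity condition is the following.

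> **(G)** For any distinct points $x_1,\dots,x_N\in\Gamma$, the numbers $\kappa^{(j)}(x_i)$, $1\le i\le N$, $j\ge0$, become algebraically independent over $\mathbb Q$ after finitely many of them are removed.

This condition holds on a residual set of curves, and almost surely for randomly perturbed curves (Proposition 2.1).

**Theorem 1.1.** *Let $f$ be a cartoon satisfying (G), let $g$ be any cartoon, and let $q,\tilde q$ be viewing densities.*

*(a) $M[g,\tilde q]=M[f,q]$ if and only if $g=\sum_Q\nu(Q)\,Qf$ for a finitely supported $\nu:O(2)\to\mathbb R$ such that*

$$\sum_Q\nu(Q)\,\nu(QZ)\,\tilde q(Q\theta)=\mathbf 1_{\{Z=I\}}\,q(\theta)\qquad\text{for all }Z\in O(2),\ \theta\in S^1. \tag{1.2}$$

*(b) If $M[g,\tilde q]=M[f,q]$ and $f,g\ge0$, then $g=Qf$ and $\tilde q=Qq$ for some $Q\in O(2)$.*

Neither nonnegativity nor genericity can be dropped. Take $q=\tilde q$ uniform, and let $T$ be the rotation by $2\pi/3$. Then

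$$g=-\tfrac13f+\tfrac23Tf+\tfrac23T^2f \tag{1.3}$$

has the same mean projection and second moment as $f$, and it has three times as many edges. For the second point, attach identical small smooth bumps to a centered disk at the angles $2\pi a/8$, $a\in A$. The second moment depends only on the multiset $A-A$ modulo 8. Hence $A=\{0,1,3,4\}$ and $A=\{0,1,2,5\}$ give noncongruent convex bodies with the same $M$. This construction is that of Mallows and Clark [18], and the form of part (a) recalls the factorization of homometric sets by Rosenblatt and Seymour [20].

For unrestricted signals and uniform directions, moment methods need the third moment and about $\sigma^6$ samples [3]. In cryo-electron microscopy, generic recovery from three moments has been proved in a spherical shell model [2]. The second moment is known to suffice under several structural assumptions:

- sums of point masses or Gaussians, in work of Bendory, Khoo, Kileel, Mickelin and Singer [8], which is the closest to ours;
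- sparsity in a generic basis, including in the planar problem [6];
- membership in a semialgebraic set in generic position [5].

Nonuniform directions also help. They give finite lists of solutions in cryo-electron microscopy [21], uniqueness when combined with a second, uniform data set [16], and uniqueness when there is no projection [7]. All these results concern finite-dimensional families of signals. In Theorem 1.1 the edges and the density both range over infinite-dimensional spaces, the density need not be generic, and the competing image need not be generic either. The covariogram theorem of Averkov and Bianchi [1] is a geometric relative, but its data retain the direction.

It is classical that the singularities of $R_\theta f$ lie on the tangent lines to the edges [19]. We read the edges from all orders of a stationary phase expansion, as is done in inverse spectral theory [23]. The main difficulty is that any number of arcs of $g$ may contribute to one singularity of $M$, each with an unknown weight. We separate them with a derivation that acts like an infinitely rapid oscillation of one arc.

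Section 2 describes the geometry of tangent lines, and section 3 computes the singularities of $M$. Section 4 proves the separation result. Theorem 1.1 is proved in section 5 and applied to noisy data in section 6. Section 7 discusses the scope of the results.

## 2. Underlying geometry

**Proposition 2.1.** *Condition (G) holds on a residual subset of the space of tuples of smooth embeddings $S^1\to\mathbb R^2$, with the $C^\infty$ topology. It also holds almost surely for a random tuple of smooth embeddings whose real Fourier coefficients are independent and have densities.*

*Proof.* The proof is given in Appendix A. ∎

### 2.1. Branches

Let $x$ be a point of a smooth closed curve, and let $\omega$ be either unit normal there. We call $x\cdot\omega$ the *offset* of $(x,\omega)$. Its arclength derivative is $\pm\kappa\,(x\cdot\omega^\perp)$, and we call $x$ *active* if this is nonzero. A number $s\ne0$ is *regular* for a finite family of curves if every pair with offset $s$ is active. By Sard's theorem and compactness, the regular numbers form an open dense set.

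Over an interval of regular numbers, the pairs form finitely many smooth *branches* $s\mapsto(x(s),\omega(s))$. They satisfy

$$x\cdot\omega=s,\qquad x'\cdot\omega=0,\qquad x\cdot\omega'=1.$$

In particular, $\omega$ determines $x$. Put

$$p=x\cdot\omega^\perp,\qquad y=p^2,\qquad \gamma=\frac{y'}{2y},\qquad \alpha=\gamma+\frac sy. \tag{2.1}$$

Then

$$x=s\omega+p\,\omega^\perp,\qquad \omega'=\omega^\perp/p,\qquad x'=\alpha p\,\omega^\perp,$$

so $p$ and $\alpha$ never vanish. Two branches have the same function $y$ exactly when one is the image of the other under an element of $O(2)$.

Expanding $x'(s+z)\cdot\omega(s)$ in $z$ and integrating gives

$$\Psi^+(z):=x(s+z)\cdot\omega(s)-s=-\frac\alpha2z^2-\frac{2\alpha'+\alpha\gamma}{6}z^3+O(z^4). \tag{2.2}$$

Let $\zeta=\Psi^-(z)$ be the small solution of $x(s+z)\cdot\omega(s+\zeta)=s$. Applying (2.2) at the base point $s+\zeta$ gives

$$\Psi^-(z)=\frac\alpha2z^2+\frac{2\alpha'+\alpha\gamma-3\alpha^2}{6}z^3+O(z^4). \tag{2.3}$$

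### 2.2. Consequences of genericity

A formal power series is *differentially transcendental* if it and all its derivatives are algebraically independent over $\mathbb R(s)$. We use a theorem of Hurwitz [13] (see also [10]): if a formal power series is not differentially transcendental, then its coefficients lie in a finitely generated extension of $\mathbb Q$.

**Lemma 2.2.** *Assume (G).*

*(a) Let $x\in\Gamma_m$ and $\bar x\in\Gamma_{m'}$. If $Q\Gamma_m$ and $Q'\Gamma_{m'}$ have contact of infinite order at $Qx=Q'\bar x$, then $m=m'$, $x=\bar x$ and $Q=Q'$.*

*(b) The zeros of $\kappa$ and of $x\cdot\omega^\perp$ on $\Gamma$ have finite order. In particular, there are finitely many inactive points.*

*(c) For every branch of $\Gamma$, the Taylor series of $y$ at every point is differentially transcendental.*

*(d) Let $i,k$ be branches of $\Gamma$ near $s_0$, and let $j,l$ be branches near $t_0$, where $|s_0|\neq|t_0|$. Suppose that $\varphi(s_0)=t_0$ and that*
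$$\omega_i=Z\omega_j\circ\varphi,\qquad \omega_k=Z'\omega_l\circ\varphi$$
*as Taylor series at $s_0$, with $Z,Z'\in O(2)$. Then $i=k$, $j=l$ and $Z=Z'$.*

*Proof.* (a) We have $\kappa^{(j)}(x)=\pm\kappa^{(j)}(\bar x)$ for all $j$, so $x$ and $\bar x$ are the same point of $\Gamma$. Then $Q^{-1}Q'$ preserves this point and the Taylor expansion of the curve there. If it is not the identity, it is the reflection in the tangent, the reflection in the normal, or the half-turn. Each possibility forces infinitely many $\kappa^{(j)}(x)$ to vanish.

(b) The claim for $\kappa$ is immediate. The arclength derivative of $|x|^2/2$ is $\pm x\cdot\omega^\perp$. A zero of infinite order would therefore give contact of infinite order with a circle, and $\kappa^{(j)}(x)=0$ for all $j\ge1$.

(c) We have $\kappa=\pm1/(\alpha y)$, and the arclength element is $|\alpha p|\,ds$. Thus the curvature derivatives at $x(s_0)$ are algebraic over the field generated by $s_0$ and the Taylor coefficients of $y$. By (G) this field has infinite transcendence degree, and Hurwitz's theorem applies.

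(d) Suppose that $i\ne k$ and $j\neq l$. A point of $\Gamma$ has only two offsets, which are opposite. Since $s_0,t_0\ne0$ and $|s_0|\ne|t_0|$, the four branches pass through four distinct points. Differentiating the hypotheses gives

$$y_i\,\varphi'^2=y_j\circ\varphi,\qquad y_k\,\varphi'^2=y_l\circ\varphi .$$

Hence the Taylor coefficients of $\varphi$, and then those of $y_l$, are algebraic over those of $y_i,y_j,y_k$. So all curvature derivatives at the fourth point are algebraic over those at the other three, together with finitely many numbers describing positions and normals. This contradicts (G).

Therefore $j=l$ or $i=k$. If $j=l$, then $Z^{-1}\omega_i$ and $Z'^{-1}\omega_k$ have the same Taylor series. So do $Z^{-1}x_i$ and $Z'^{-1}x_k$, and (a) gives $i=k$ and $Z=Z'$. The other case is symmetric. ∎

## 3. Singularities of the second moment

Let $C,\bar C$ be smooth simple closed curves with interiors $\Omega,\bar\Omega$. For $\beta\in C^\infty(S^1)$, put

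$$K(s,t)=\partial_s\partial_t\int_{S^1}\beta(\theta)\,R_\theta\mathbf 1_\Omega(s)\,R_\theta\mathbf 1_{\bar\Omega}(t)\,d\theta .$$

Let $s_0$ be regular for $C$ and $t_0$ regular for $\bar C$. A branch $i$ of $C$ near $s_0$ and a branch $j$ of $\bar C$ near $t_0$ are *matched* if $\omega_i(s_0)=\omega_j(t_0)$. In that case the equation $\omega_j\circ\varphi_{ij}=\omega_i$ defines a local diffeomorphism $\varphi_{ij}$.

**Lemma 3.1.** *Let $\chi$ be a smooth cutoff with sufficiently small support, equal to 1 near $t_0$. For $s$ near $s_0$ and $\xi\to+\infty$,*

$$\int e^{i\xi t}\chi(t)K(s,t)\,dt=\frac1\xi\sum_{(i,j)\text{ matched}}e^{i\xi\varphi_{ij}(s)}\,\beta(\omega_i(s))\,\Lambda_{ij}(s)+O(\xi^{-2}),$$

*where $\Lambda_{ij}(s)\ne0$ does not depend on $\beta$.*

*Proof.* By the divergence theorem,

$$\partial_sR_\theta\mathbf 1_\Omega(s)=-\int_C\delta_0(s-x\cdot\theta)\,(\theta\cdot\omega_{\rm out})\,|dx|. \tag{3.1}$$

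So $K$ is the pushforward of a smooth density on $S^1\times C\times\bar C$ under the map $(\theta,x,\bar x)\mapsto(x\cdot\theta,\bar x\cdot\theta)$. By regularity, this map is a submersion over $(s_0,t_0)$ except where $\theta$ is normal to both curves. These exceptional triples correspond to the matched pairs. The part of the density supported away from them contributes a smooth function near $(s_0,t_0)$, and hence $O(\xi^{-\infty})$.

Near an exceptional triple write $x=x_i(u)$, $\bar x=x_j(\bar u)$ and $\theta=\omega_i(v)$. Solve $x_i(u)\cdot\omega_i(v)=s$ for $v=v(u,s)$. With a cutoff understood, the contribution is

$$\pm\iint e^{i\xi\,x_j(\bar u)\cdot\omega_i(v)}\;\frac{\big(x_i'(u)\cdot\omega_i^\perp(v)\big)\big(x_j'(\bar u)\cdot\omega_i^\perp(v)\big)}{x_i(u)\cdot\omega_i'(v)}\;\beta(\omega_i(v))\,|\omega_i'(v)|\,du\,d\bar u. \tag{3.2}$$

The sign is $+$ when the two branches coincide. Write $\varphi=\varphi_{ij}$. By (2.2) and (2.3), the phase equals

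$$\varphi(s)+\tfrac12\varphi'(s)\,\alpha_i(s)\,(u-s)^2-\tfrac12\alpha_j(\varphi(s))\,(\bar u-\varphi(s))^2$$

up to cubic terms. The critical point is nondegenerate, and the amplitude there is a nonzero multiple of $\beta(\omega_i(s))$. Stationary phase [12, section 7.7] gives the result. ∎

Formula (3.1) also shows that the mean projection $\mu(s)=\int R_\theta f(s)\,q(\theta)\,d\theta$ of a cartoon is smooth at regular $s$.

On the diagonal we need the complete expansion. For a function $a$ of $s$, write $a[z]=\sum_r a^{(r)}(s)z^r/r!$. Given a branch and a weight $b(s)$, set $\zeta=\Psi^-(z_1)$ and

$$\Phi=x[z_2]\cdot\omega[\zeta]-s,\qquad B=\frac{\big(x'[z_1]\cdot\omega^\perp[\zeta]\big)\big(x'[z_2]\cdot\omega^\perp[\zeta]\big)}{x[z_1]\cdot\omega'[\zeta]}\;b[\zeta]. \tag{3.3}$$

The quadratic part of $\Phi$ is $\Phi_2=\frac\alpha2(z_1^2-z_2^2)$. For a formal series $A$ in $z=(z_1,z_2)$, define

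$$\langle A\rangle=\exp\Big(-\frac{\hbar}{2\alpha}(\partial_1^2-\partial_2^2)\Big)\Big(A\,e^{(\Phi-\Phi_2)/\hbar}\Big)\Big|_{z=0}.$$

This is a formal power series in $\hbar$. Each of its coefficients is a polynomial over $\mathbb Q$ in $\alpha^{-1}$ and finitely many coefficients of $A$ and $\Phi$. For $\hbar=1/(i\xi)$, it is the stationary phase expansion of $\frac{\xi|\alpha|}{2\pi}\iint e^{i\xi\Phi}A\,dz$.

The *symbol* of the weighted branch is

$$S(y,b)=\alpha^{-1}\langle B\rangle=\alpha yb+O(\hbar).$$

It is linear in $b$. It depends on the branch only through $y$, because (3.3) is invariant under $O(2)$.

Now let $s_0$ be regular for a cartoon $g$, and suppose that the normals $\omega_k(s_0)$ of its branches are distinct. Each branch is then matched only with itself, and (3.2) gives

$$\int e^{i\xi(t-s)}\chi(t)\,\partial_s\partial_tM[g,\tilde q](s,t)\,dt\ \sim\ \frac{2\pi}\xi\sum_k\operatorname{sgn}(\alpha_k)\,S(y_k,b_k). \tag{3.4}$$

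Here $b_k=c^2\,\tilde q(\omega_k)\,|\omega_k'|>0$, where $c$ is the coefficient in $g$ of the curve that carries the branch.

## 4. Independence of symbols

Fix $s_0$, and let $F=\mathbb R((s-s_0))$ be the field of formal Laurent series, with derivation $d/ds$. We replace every function of $s$ by its Taylor series at $s_0$, so that $S(y,b)\in F[[\hbar]]$.

**Proposition 4.1.** *Consider finitely many branches whose series $y_0,y_1,\ldots\in F$ are distinct, and suppose that $y_0$ is differentially transcendental. If $b_k\in F$ and $\sum_kS(y_k,b_k)=0$, then $b_0=0$.*

No genericity is assumed for $y_k$ with $k\geq1$, and the weights are arbitrary. The second feature is what allows an unknown viewing density.

The idea is to differentiate the relation in the direction of an oscillating perturbation $e^{\lambda s}$ of $y_0$. Each branch responds with exponentials in $\lambda$, and one exponential belongs to branch 0 alone.

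### 4.1. An oscillating derivation

Let $E=F((\lambda^{-1}))$ be the field of Laurent series with finitely many positive powers of $\lambda$. Derivatives in $s$ act on $E$ coefficientwise.

**Lemma 4.2.** *There is a derivation $\delta:F\to E$, vanishing on $\mathbb R(s)$, such that $\delta y_0=1$ and*
$$\delta(a')=(\delta a)'+\lambda\,\delta a\qquad\text{for all }a\in F.$$

*Proof.* Let $\mathcal D=F[\partial]$ be the ring of linear differential operators. The Kähler differentials of $F$ over $\mathbb R(s)$ form a left $\mathcal D$-module $\mathcal V$, with $\partial(a\,dc)=a'\,dc+a\,d(c')$ [14]. The elements $y_0,y_0',\dots$ are algebraically independent over $\mathbb R(s)$, so their differentials are linearly independent over $F$. Hence $\mathcal D\,dy_0$ is a free submodule.

Make $E$ a $\mathcal D$-module by letting $\partial$ act as $d/ds+\lambda$. A nonzero operator of order $r$ acts as $a\lambda^r$, with $0\ne a\in F$, plus terms of lower degree in $\lambda$. It is therefore bijective on $E$. Every left ideal of $\mathcal D$ is principal, so $E$ is an injective module by Baer's criterion.

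Consequently the homomorphism $\mathcal D\,dy_0\to E$ that sends $dy_0$ to 1 extends to $\mathcal V$. Compose the extension with $d:F\to\mathcal V$. ∎

Since $\delta(a^{(r)})=(d/ds+\lambda)^r\delta a$, we have

$$\delta\big(a[z]\big)=e^{\lambda z}\,(\delta a)[z]. \tag{4.1}$$

Call a power series with coefficients in $E$ *tame* if the $\lambda$-degrees of its coefficients are bounded above. The series $(\delta a)[z]$ is tame.

Put $\varepsilon=\lambda\hbar$, so that $E[[\hbar]]=E[[\varepsilon]]$. The series that are tame in the variable $\varepsilon$ form the subring

$$\mathcal A=F[[\varepsilon]]((\lambda^{-1})),$$

which contains $\hbar=\varepsilon/\lambda$.

**Lemma 4.3.** *The series $e^{\lambda\psi}$, for distinct $\psi\in\varepsilon F[[\varepsilon]]$, are linearly independent over $\mathcal A$.*

*Proof.* Take a relation $\sum_jA_je^{\lambda\psi_j}=0$ with the least possible number of nonzero terms. There are at least two. Differentiate in $\lambda$ at fixed $\varepsilon$, and eliminate the first term. By minimality,

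$$A_1\,\partial_\lambda A_2-A_2\,\partial_\lambda A_1+(\psi_2-\psi_1)A_1A_2=0.$$

The last summand has $\lambda$-degree $\deg A_1+\deg A_2$, while the first two have smaller degree. This is impossible. ∎

### 4.2. Variation of a symbol

We use three rules for the bracket, which we extend $E$-linearly.

1. $\delta(\alpha^{-1}\langle B\rangle)=\alpha^{-1}\langle\delta B+\hbar^{-1}B\,\delta\Phi\rangle$.
2. $\langle\hbar\,\partial_2A+A\,\partial_2\Phi\rangle=0$.
3. Let $A,H\in F[[z]]$ with $H(0)=0$, and let $\varepsilon\psi(\varepsilon)$ be the formal critical value of $\Phi+\varepsilon H$. Then $e^{-\lambda\psi}\langle e^{\lambda H}A\rangle$ belongs to $F[[\varepsilon,\hbar]]$ and has constant term $A(0)$.

For real polynomial data, the first two rules follow from differentiation under the integral sign and integration by parts. The third follows from stationary phase with a parameter, applied to $\Phi+\varepsilon H$. There one takes $\lambda$ imaginary and fixed, so that $\varepsilon$ is real and tends to zero. Coefficient by coefficient, all three rules are polynomial identities over $\mathbb Q$, so they hold in the present setting.

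If $A$ is tame, we can apply rule 3 to each power of $\lambda$ in $A$. This shows that $\langle e^{\lambda H}A\rangle$ is $e^{\lambda\psi}$ times an element of $\mathcal A$, whose value at $\varepsilon=0$ is $A(0)$.

**Lemma 4.4.** *For any branch and any weight $b\in F$,*

$$\hbar\,\delta S(y,b)=A^+e^{\lambda\psi^+}+A^-e^{\lambda\psi^-}+A^0,\qquad A^\pm,A^0\in\mathcal A,$$

*where $\varepsilon\psi^\pm(\varepsilon)$ is the critical value of $\Psi^\pm(z)+\varepsilon z$. If $b\ne0$ and $\delta y\neq0$, then $A^+\ne0$.*

*Proof.* Apply $\delta$ to the equation $x[z_1]\cdot\omega[\zeta]=s$. By (4.1),

$$e^{\lambda z_1}(\delta x)[z_1]\cdot\omega[\zeta]+e^{\lambda\zeta}\,x[z_1]\cdot(\delta\omega)[\zeta]+\big(x[z_1]\cdot\omega'[\zeta]\big)\,\delta\zeta=0.$$

The coefficient of $\delta\zeta$ is invertible. Thus $\delta\zeta$ is a combination of $e^{\lambda z_1}$ and $e^{\lambda\zeta}$ with tame coefficients.

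It follows from (3.3) that $\delta B$ and $\delta\Phi$ are combinations of $e^{\lambda z_2}$, $e^{\lambda z_1}$ and $e^{\lambda\zeta}$ with tame coefficients. We apply rule 1, and then rule 3 to each of the three exponentials.

- For $H=z_2$, the critical point has $z_1=0$, and $\Phi(0,z_2)=\Psi^+(z_2)$.
- For $H=z_1$, the critical point has $z_2=\zeta$, and $\Phi(z_1,\zeta)=\zeta=\Psi^-(z_1)$.
- For $H=\zeta=O(z_1^2)$, the origin remains critical, so $\psi=0$.

This proves the formula.

The terms with $e^{\lambda z_2}$ come only from $U=\delta(x[z_2])=e^{\lambda z_2}(\delta x)[z_2]$ and from $\partial_2U$. Write $B=B_1\,(x'[z_2]\cdot\omega^\perp[\zeta])$, where $B_1$ does not depend on $z_2$. The part of $\hbar\,\delta B+B\,\delta\Phi$ in question is

$$\hbar B_1\,\big(\partial_2U\cdot\omega^\perp[\zeta]\big)+B_1\,\big(x'[z_2]\cdot\omega^\perp[\zeta]\big)\big(U\cdot\omega[\zeta]\big).$$

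By rule 2, it has the same bracket as $B_1\det(U,x'[z_2])$. Since $B_1(0)=\alpha pb$, we obtain

$$A^+\big|_{\varepsilon=0}=\alpha yb\,(\delta x\cdot\omega).$$

From $|\omega|^2=1$ we get $\delta\omega=\tau\omega^\perp$ for some $\tau\in E$. From $x\cdot\omega=s$ we get $\delta x\cdot\omega=-p\tau$. If $\tau=0$, then $\delta\omega=\delta(\omega')=0$, and so $\delta y=\delta(|\omega'|^{-2})=0$. This proves the last assertion. ∎

### 4.3. Proof of Proposition 4.1

Apply $\hbar\delta$ to the relation $\sum_kS(y_k,b_k)=0$. By Lemmas 4.3 and 4.4, it suffices to show that $\psi_0^+$ differs from $0$, from $\psi_k^+$ for $k\ne0$, and from every $\psi_k^-$.

The series $\varepsilon\psi^\pm$ is the Legendre transform of $\Psi^\pm$, up to signs. It is nonzero and determines $\Psi^\pm$. So we may compare the series (2.2) and (2.3) instead. We omit the subscript 0.

If $\Psi_k^+=\Psi^+$, then $\alpha_k=\alpha$ and $\gamma_k=\gamma$. By (2.1), $y_k=y$, and so $k=0$.

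If $\Psi_k^-=\Psi^+$, then $\alpha_k=-\alpha$ and $\gamma_k=\gamma-3\alpha$. Hence

$$\frac s{y_k}=\alpha_k-\gamma_k=2\alpha-\gamma=\frac{y'}{2y}+\frac{2s}{y}=:w .$$

Taking logarithmic derivatives gives

$$w'=w\,\big(s^{-1}-2\gamma+6\alpha\big).$$

The left side is $y''/(2y)$ plus a rational function of $s,y,y'$. The right side is a rational function of $s,y,y'$. This contradicts the differential transcendence of $y$. ∎

## 5. Recovering the image

Let $f,g,q,\tilde q$ be as in Theorem 1.1. In this section, regularity refers to all the curves of $f$ and $g$ together. In subsections 5.1 and 5.2 we assume only that

$$M[g,\tilde q]-M[f,q]\ \text{ is smooth near every pair }(s,t)\text{ of regular numbers.} \tag{5.1}$$

### 5.1. The shapes of the edges

**Lemma 5.1.** *Every curve $C$ of $g$ is either a circle centered at the origin or one of the curves $Q\Gamma_m$.*

*Proof.* Every open interval contains an interval $J$ of regular numbers with the following two properties.

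- Any two of the functions $y_k$, from either image, are identical or nowhere equal on $J$.
- Within each image, any two of the normals $\omega_k$ are nowhere equal on $J$.

Indeed, two continuous functions are either identical or nowhere equal on some subinterval. Two branches of one image cannot have identical normals on an interval, because their curves would share an arc.

By (3.4) and (5.1), the two images have the same total symbol on $J$. Group the branches according to $y$. For each group, let $b$ be the sum of the weights from $g$ minus the sum of the weights from $f$. Then

$$\sum_y\operatorname{sgn}(\alpha)\,S(y,b)=0\quad\text{on }J.$$

Take Taylor series at any $s_0\in J$. If $y$ occurs in $f$, then Lemma 2.2(c) and Proposition 4.1 give $b(s_0)=0$. So all these groups drop out.

Any remaining group comes from $g$ alone, and its leading coefficient $|\alpha|yb$ is positive. Hence there is no remaining group. Every branch of $g$ over $J$ is therefore the image of a branch of $f$ under an element of $O(2)$. In particular, a dense set of active points of $C$ have neighborhoods in $C$ that lie on curves $Q\Gamma_m$.

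If $C$ has no active points, the offset along its outer normal is constant. At the points nearest to and farthest from the origin, the offset is $\pm|x|$. So $C$ is a centered circle.

Otherwise, consider the set of pairs $(Q,x)$, with $x\in\Gamma_m$ for some $m$, such that $Q\Gamma_m$ has contact of infinite order with $C$ at $Qx$. This set is compact. By Lemma 2.2(a), the map $(Q,x)\mapsto Qx$ is a homeomorphism from it onto a compact set $C'\subset C$.

The set $C'$ contains all active points of $C$. By Lemma 2.2(b), each point of $C'$ has a punctured neighborhood in $C$ consisting of active points. Thus $C'$ is also open, $C'=C$, and $C$ has finitely many inactive points.

We now have continuous functions $Q$ and $x$ on $C$. Near an active point, $C$ and $\Gamma$ are graphs $\vartheta_C(r)$ and $\vartheta_\Gamma(r)$ of the polar angle over the radius. The angle parameter of $Q$ is $\vartheta_C(r)\mp\vartheta_\Gamma(r)$, with the sign fixed by $\det Q$. Its derivative vanishes because the curves are tangent at every point.

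So $Q$ is locally constant outside a finite set, and hence constant. Then $C\subset Q\Gamma_m$ for one $m$, and the two closed curves coincide. ∎

We can therefore write

$$g=g_0+g_1,\qquad g_1=\sum_mc_m\sum_Q\nu_m(Q)\,\mathbf 1_{Q\Omega_m},$$

where each $\nu_m$ is finitely supported and $g_0$ is a combination of centered disks.

### 5.2. The relative positions of the edges

**Lemma 5.2.** *All the $\nu_m$ equal one function $\nu$, and $\nu$ satisfies (1.2).*

*Proof.* Let $X_0=R_\theta g_0$, which does not depend on $\theta$. Let $\mu_1$ be the mean projection of $g_1$ under $\tilde q$. Then

$$M[g,\tilde q]-M[g_1,\tilde q]=X_0\otimes\mu_1+\mu_1\otimes X_0+X_0\otimes X_0, \tag{5.2}$$

which is smooth near regular pairs. The substitution $\theta\mapsto Q\theta$ gives

$$\big(M[g_1,\tilde q]-M[f,q]\big)(s,t)=\sum_{m,m',Z}c_mc_{m'}\int\beta_{mm'Z}(\theta)\,R_\theta\mathbf 1_{\Omega_m}(s)\,R_\theta\mathbf 1_{Z\Omega_{m'}}(t)\,d\theta, \tag{5.3}$$

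where

$$\beta_{mm'Z}(\theta)=\sum_Q\nu_m(Q)\,\nu_{m'}(QZ)\,\tilde q(Q\theta)-\mathbf 1_{\{Z=I\}}\,q(\theta).$$

The sum (5.3) is finite, and it is smooth near regular pairs. We show that every $\beta_{mm'Z}$ vanishes.

Fix $m,m',Z$ and an open arc of directions. By Lemma 2.2(b), we may shrink the arc so that it contains no normal at an inactive point of $\Gamma_m$ or $Z\Gamma_{m'}$. Each of these curves has at least two points with any given normal. We can therefore choose smooth families $x(\theta)\in\Gamma_m$ and $Z\bar x(\theta)\in Z\Gamma_{m'}$ with normal $\theta$, such that $x(\theta)$ and $\bar x(\theta)$ are different points of $\Gamma$.

Their offsets $s(\theta)$ and $t(\theta)$ are strictly monotone. They cannot satisfy $s=\pm t$ on a subarc, since then $x=\pm Z\bar x$ there, contrary to Lemma 2.2(a). So the arc contains a direction $\theta_0$ whose offsets $s_0,t_0$ are regular and satisfy $|s_0|\ne|t_0|$.

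Apply Lemma 3.1 to all terms of (5.3) at $(s_0,t_0)$. By Lemma 2.2(d), the finitely many functions $\varphi$ that occur have distinct Taylor series. They therefore have distinct values at every $s\ne s_0$ close to $s_0$.

A finite sum of exponentials $e^{i\xi\varphi(s)}$ with distinct real frequencies tends to zero only if all its coefficients vanish. Thus $\beta_{mm'Z}$ vanishes in a punctured neighborhood of $\theta_0$, and hence at $\theta_0$. Since the arc was arbitrary, $\beta_{mm'Z}=0$.

Taking $Z=I$, we find

$$\sum_Q\big(\nu_m(Q)-\nu_{m'}(Q)\big)^2\,\tilde q(Q\theta)=q(\theta)-2q(\theta)+q(\theta)=0.$$

Hence $\nu_m=\nu_{m'}$. The equations $\beta_{mmZ}=0$ are exactly (1.2). ∎

### 5.3. Proof of Theorem 1.1

*Part (a).* If $g=\sum_Q\nu(Q)Qf$ and (1.2) holds, the identity (5.3) gives equality of the second moments.

Conversely, suppose that the second moments are equal. By Lemmas 5.1 and 5.2, it remains to prove that $g_0=0$. The expression (5.3) vanishes, so (5.2) vanishes as well. It is the symmetrized tensor product of $X_0$ and $2\mu_1+X_0$. Thus $X_0=0$ or $X_0=-2\mu_1$.

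Suppose that $g_0\ne0$, and let $r$ be the largest radius of its disks. Then $|X_0(r-\eta)-X_0(r)|$ is of exact order $\sqrt\eta$ as $\eta\downarrow0$. On the other hand, (3.1) gives

$$|\mu_1(r-\eta)-\mu_1(r)|\le \text{const}\int_\Gamma\big|\{\theta:\ r-\eta\le x\cdot\theta\le r\}\big|\,|dx| .$$

The integrand is $O(\sqrt\eta)$ uniformly in $x$, and it is $o(\sqrt\eta)$ whenever $|x|\ne r$. By Lemma 2.2(b), only finitely many points of $\Gamma$ have $|x|=r$. Dominated convergence shows that the integral is $o(\sqrt\eta)$. Neither alternative is possible, so $g_0=0$.

*Part (b).* Let $r_*$ be the maximum of $|x|$ on $\Gamma$. It is attained at finitely many points. On each side of each such point, the curve has a polar equation $r=r_*-u(\vartheta)$, where $\vartheta\ge0$ is the angular distance from the point. The interior of the curve lies on the side of smaller $r$.

By Lemma 2.2(a), the finitely many profiles $u$ have distinct Taylor series. So one of them, $u_*$, is strictly smaller than all the others for small $\vartheta>0$. Suppose that it belongs to the point $x_*\in\Gamma_m$.

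Consider points $z$ near $x_*$, on the side described by $u_*$, whose radius is less than $r_*-u_*(\vartheta)$ but greater than $r_*-u(\vartheta)$ for every other profile $u$. Let $Q,Q'\in\{I\}\cup\operatorname{supp}\nu$. We claim that, for $z$ close enough to $x_*$,

$$Qz\in Q'\Omega_{m'}\quad\Longleftrightarrow\quad Q'=Q\ \text{ and }\ m'=m.$$

If $Q'\Gamma_{m'}$ does not pass through $Qx_*$, then its interior stays away from that point. If it does, then on the relevant side it has one of the profiles, and this profile is $u_*$ only when $Q'=Q$ and $m'=m$. This proves the claim.

On a nonempty open set of such points we therefore have $f(z)=c_m$ and $g(Qz)=c_m\nu(Q)$. Since $f,g\ge0$, it follows that $c_m>0$ and $\nu\ge0$.

If $\nu$ were positive at two different elements $Q,Q'$, then (1.2) would fail for $Z=Q^{-1}Q'$. So $\nu$ is supported at a single $Q$, and $\nu(Q)^2\tilde q(Q\theta)=q(\theta)$. Integrating in $\theta$ gives $\nu(Q)=1$. ∎

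## 6. Noisy projections

Suppose that the images are supported in the unit disk and that we observe

$$Y_i=R_{\theta_i}f+\sigma W_i,\qquad i=1,\dots,n.$$

The directions $\theta_i$ have density $q$, the $W_i$ are standard Gaussian white noises on $[-1,1]$, all are independent, and $\sigma$ is known. We measure the error by

$$d\big((g,\tilde q),(f,q)\big)=\min_{Q\in O(2)}\big(\|g-Qf\|_{L^2}+\|\tilde q-Qq\|_{L^1}\big).$$

**Theorem 6.1.** *(a) Let $\mathcal K$ be a set of pairs, each consisting of a nonnegative cartoon in the unit disk and a viewing density. Assume that $\mathcal K$ is compact in $L^2\times L^1$. There is an estimator, depending on the data only through their empirical second moment, with the following property. For every $(f,q)\in\mathcal K$ such that $f$ satisfies (G), its error tends to zero in probability whenever $n/(1+\sigma^4)\to\infty$.*

*(b) Let $q$ be uniform, and let $f$ be a nonnegative cartoon in the unit disk satisfying (G). There is another such cartoon, not of the form $Qf$, for which the total variation distance between the two laws of the data tends to zero as $\sigma\to\infty$ with $n/\sigma^4\to0$. For $f$ and the signed image (1.3), the same holds whenever $n/\sigma^6\to0$.*

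*Proof.* (a) Fix an orthonormal basis $(e_j)_{j\ge1}$ of $L^2[-1,1]$. Let $M_{jk}$ be the matrix entries of the second moment, and put

$$\widehat M_{jk}=\frac1n\sum_iY_i(e_j)\,Y_i(e_k)-\sigma^2\mathbf 1_{\{j=k\}},\qquad \|M\|_*=\sum_{j,k}2^{-j-k}|M_{jk}| .$$

The estimator minimizes $\|\widehat M-M[g,\tilde q]\|_*$ over $\mathcal K$.

The Cauchy–Schwarz inequality gives $\|R_\theta g\|_{L^2}\le\sqrt2\,\|g\|_{L^2}$. Hence $M$ is continuous on $\mathcal K$, and

$$\mathbb E\,\|\widehat M-M[f,q]\|_*=O\big((1+\sigma^2)/\sqrt n\big).$$

Fix $\eta>0$. By compactness and Theorem 1.1(b), $\|M[g,\tilde q]-M[f,q]\|_*$ has a positive lower bound on the part of $\mathcal K$ where $d\ge\eta$. At the minimizer this quantity is at most $2\|\widehat M-M[f,q]\|_*$. This proves (a).

(b) In polar coordinates, let $f_\tau(r,\vartheta)=f(r,\vartheta-\tau r^2)$. This is a nonnegative cartoon with the same angular averages as $f$, and so with the same mean projection.

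At any point, the Taylor coefficients of the twist and of its inverse lie in a finitely generated field. At $N$ given points, the twist therefore changes the transcendence degree of the curvature derivatives of order at most $j$ by an amount that is bounded in $j$. Hence $f_\tau$ satisfies (G).

The twist multiplies the $k$th angular harmonic by $e^{-ik\tau r^2}$, and $f$ has a nonzero harmonic with $k\ne0$. So $f_\tau$ is a rotation of $f$ only for $\tau=0$, and a reflection of $f$ for at most one $\tau$. Fix any other value of $\tau$.

We use the standard moment expansion of the likelihood (see [3]). Let $X,X'$ be the random clean projections of the two images, with their common mean subtracted. Their norms are bounded. Let $\mathcal L,\mathcal L'$ be the corresponding likelihood ratios of one noisy observation relative to pure noise. For $\sigma\ge1$, Jensen's inequality bounds $\mathcal L$ below by a positive constant. Under pure noise,

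$$\mathbb E(\mathcal L-\mathcal L')^2=\sum_{k\ge2}\frac{\|\mathbb EX^{\otimes k}-\mathbb EX'^{\otimes k}\|^2}{k!\,\sigma^{2k}} .$$

The $\chi^2$ divergence of one observation is thus $O(\sigma^{-4})$. For the image (1.3) the term $k=2$ vanishes, and the divergence is $O(\sigma^{-6})$. Tensorization over the $n$ observations completes the proof. ∎

## 7. Summary and discussion

For nonnegative cartoons with generic edges, the statistics used by PCA determine the image and the viewing density, without estimating any individual direction. The singularity of the second moment on the diagonal identifies the shapes of the edges, and the singularities off the diagonal identify their relative positions. Nonnegativity removes the remaining ambiguity, and under uniform directions it lowers the required number of projections from at least $\sigma^6$ to order $\sigma^4$.

Lemmas 5.1 and 5.2 use only (5.1). Their conclusion is that $g=\sum_Q\nu(Q)Qf$ up to centered disks, with $\nu$ satisfying (1.2). It therefore remains valid if only the covariances $M-\mu\otimes\mu$ agree. It also remains valid if unknown $C_c^\infty$ backgrounds are added to the two images, since by (3.1) the extra terms are smooth near regular pairs.

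The results concern identifiability and consistency. We have not proved a stability rate, given an efficient algorithm, or treated a fixed finite detector grid. Condition (G) excludes algebraic curves, so the Shepp–Logan phantom itself is not covered, although arbitrarily small perturbations of its ellipses are. We do not know whether every simply connected domain with real analytic boundary is determined by its second moment under uniform directions.

## Appendix A. Proof of Proposition 2.1

Fix $N$ and $r$, and an algebraic set $A\subset\mathbb R^{N(r+1)}$ defined over $\mathbb Q$ and of codimension greater than $N$. Let $\mathcal B$ be the set of tuples of embeddings for which

$$\big(\kappa^{(j)}(x_i)\big)_{i\le N,\ j\le r}\in A$$

at some distinct points $x_1,\dots,x_N$. The space of such $N$-tuples of points is a countable union of compact sets, so $\mathcal B$ is a countable union of closed sets.

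Trigonometric polynomials of a sufficiently large fixed degree can match arbitrary jets of order $r+2$ at any $N$ distinct points. Add such polynomials, with coefficient vector $a\in\mathbb R^D$, to a given tuple of embeddings. Restrict $a$ to the open set on which the curves remain embedded.

The number $\kappa^{(j)}$ depends on the jet of order $j+2$. It is affine in the normal component of the highest derivative, with nonzero coefficient. Hence the map

$$(x_1,\dots,x_N,a)\mapsto\big(\kappa^{(j)}(x_i)\big)_{i\le N,\ j\le r}$$

is a submersion. The preimage of $A$ is a finite union of manifolds of dimension less than $D$, so its projection to the $a$-space has measure zero.

It follows that $\mathcal B$ has empty interior and is therefore meager. It also has probability zero, as we see by conditioning on the Fourier coefficients of higher degree.

There are countably many choices of $(N,r,A)$. Outside the union of the corresponding sets $\mathcal B$, the $N(r+1)$ curvature derivatives at any $N$ distinct points have transcendence degree at least $N(r+1)-N$, for every $r$. List these numbers by increasing $j$, and discard each one that is algebraic over its predecessors. At most $N$ are discarded, and the rest are algebraically independent. This is (G). ∎

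## References

1. G. Averkov and G. Bianchi, Confirmation of Matheron's conjecture on the covariogram of a planar convex body, *J. Eur. Math. Soc.* 11 (2009), 1187–1202.
2. A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon, Provable method of moments for cryo-EM, arXiv:2610.17892.
3. A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein, Estimation under group actions: recovering orbits from invariants, *Appl. Comput. Harmon. Anal.* 66 (2023), 236–319.
4. S. Basu and Y. Bresler, Uniqueness of tomography with unknown view angles, *IEEE Trans. Image Process.* 9 (2000), 1094–1106.
5. T. Bendory, N. Dym, D. Edidin and A. Suresh, A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM, arXiv:2405.04354.
6. T. Bendory and D. Edidin, The sample complexity of sparse multireference alignment and single-particle cryo-electron microscopy, *SIAM J. Math. Data Sci.* 6 (2024), 254–282.
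7. T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon, Provable orbit recovery over SO(3) from the non-uniform second moment, arXiv:2602.20590.
8. T. Bendory, Y. Khoo, J. Kileel, O. Mickelin and A. Singer, Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms, arXiv:2209.10531.
9. R. R. Coifman, Y. Shkolnisky, F. J. Sigworth and A. Singer, Graph Laplacian tomography from unknown random projections, *IEEE Trans. Image Process.* 17 (2008), 1891–1899.
10. J. Denef and L. Lipshitz, Power series solutions of algebraic differential equations, *Math. Ann.* 267 (1984), 213–238.
11. M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973. (Source of the multijet transversality argument used in Appendix A.)
12. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
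13. A. Hurwitz, Sur le développement des fonctions satisfaisant à une équation différentielle algébrique, *Ann. Sci. École Norm. Sup.* (3) 6 (1889), 327–332.
14. J. Johnson, Kähler differentials and differential algebra, *Ann. of Math.* 89 (1969), 92–98.
15. Z. Kam, The reconstruction of structure from electron micrographs of randomly oriented particles, *J. Theoret. Biol.* 82 (1980), 15–39.
16. J. Kileel, O. Mickelin, A. Singer and S. Xu, Two datasets are better than one: method of double moments for 3-D reconstruction in cryo-EM, preprint, 2025.
17. L. Lamberg and L. Ylinen, Two-dimensional tomography with unknown view angles, *Inverse Probl. Imaging* 1 (2007), 623–642.
18. C. L. Mallows and J. M. C. Clark, Linear-intercept distributions do not characterize plane sets, *J. Appl. Probab.* 7 (1970), 240–244.
19. E. T. Quinto, Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$, *SIAM J. Math. Anal.* 24 (1993), 1215–1225.
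20. J. Rosenblatt and P. D. Seymour, The structure of homometric sets, *SIAM J. Algebraic Discrete Methods* 3 (1982), 343–350.
21. N. Sharon, J. Kileel, Y. Khoo, B. Landa and A. Singer, Method of moments for 3-D single particle ab initio modeling with non-uniform distribution of viewing angles, arXiv:1907.05377.
22. A. Singer and H.-T. Wu, Two-dimensional tomography from noisy projections taken at unknown random directions, *SIAM J. Imaging Sci.* 6 (2013), 136–175.
23. S. Zelditch, Inverse spectral problem for analytic domains, II: $\mathbb Z_2$-symmetric domains, *Ann. of Math.* 170 (2009), 205–269.
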